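# Necessary and Sufficient Conditions for Uniform Stability of Regularization Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Wibisono, Rosasco and Poggio proved that penalized empirical-risk minimization is uniformly stable when the penalty satisfies a uniform convexity inequality, and asked whether such a condition is also necessary. We determine which pairs of a convex loss and a penalty are uniformly stable for all dictionaries and all regularization parameters. The penalty must always be convex. Beyond that, convex losses fall into three types, each with its own necessary and sufficient condition on the penalty. Uniform convexity is necessary for the hinge loss, but not for the square or logistic loss, and the smoothed hinge loss lies strictly in between. For the standard losses of the two extreme types we also characterize every polynomial rate of stability. In particular, with the square or logistic loss, the unsquared penalties $\|\alpha\|_{\ell_p}$, $1<p\le2$, and $\|\alpha\|_{\ell_1}+\varepsilon\|\alpha\|_{\ell_2}$ attain the optimal rate $\mathcal O(n^{-1})$ with constants independent of the dimension, although both are linear along every ray.

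## 1 Introduction

A regularization algorithm receives a dataset $\mathbf z=((x_1,y_1),\dots,(x_n,y_n))$ and returns a function $f_\alpha$ whose coefficients solve

$$\min_{\alpha}\Big\{\frac1n\sum_{i=1}^nV(f_\alpha(x_i),y_i)+\lambda\mathcal P(\alpha)\Big\},$$

where $V$ is a convex loss and $\mathcal P$ is a penalty. Its *uniform stability* $\beta_n$ is the largest change in the loss at a test point that can result from replacing one training point. Bousquet and Elisseeff [3] showed that $\beta_n$ controls the generalization error, and that $\beta_n=\mathcal O(n^{-1})$ for Tikhonov regularization. The passage from stability to generalization has since been sharpened in [5], [4] and [9].

Here we study which algorithms are stable in the first place. Wibisono, Rosasco and Poggio [14, Theorem 3.5] proved that $\beta_n=\mathcal O((n\lambda)^{-1/(\xi-1)})$ if the solutions $a,b$ for neighboring datasets satisfy

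$$\mathcal P(a)+\mathcal P(b)-2\mathcal P\Big(\frac{a+b}2\Big)\ge C\|a-b\|^\xi, \tag{1}$$

and they asked whether their conditions are necessary. The bound was extended to argument stability in Banach spaces in [8] and to approximate minimizers in general norms in [12], in both cases under uniform convexity of the penalty. In the other direction, sparse algorithms such as the Lasso are not uniformly stable [15]. Curvature of the loss yields bounds on *average* stability that grow with the dimension [7, 6], and qualitative continuity of sets of minimizers is studied in [2]. Finally, for minimization of $\mathcal P$ plus an arbitrary linear functional, convex duality links continuity of the minimizer to convexity properties of $\mathcal P$ [16, 13, 10]. This suggests that uniform convexity should be necessary. However, a given loss need not be able to produce linear functionals, and the answer turns out to depend on this point.

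Informally, our main result is the following. The algorithm is stable for every dictionary and every $\lambda$ if and only if $\mathcal P$ is convex and the appropriate one of three conditions holds.

- **Type I.** The loss has no nonconstant affine piece (square, logistic). Then $\mathcal P$ must not be *constant* on any segment.
- **Type II.** The loss has such a piece, but none that decreases along a ray leaving the origin (smoothed hinge). Then, in addition, $\mathcal P$ may be affine only on *radial* segments.
- **Type III.** The loss has an affine piece that decreases along such a ray (hinge, absolute value). Then $\mathcal P$ must not be *affine* on any segment.

Theorem 3.5 gives the uniform versions of these conditions. It covers infinite dictionaries, vector-valued predictions, penalties that take the value $+\infty$, and arbitrary tie-breaking.

We also prove quantitative bounds. For exp-concave losses, the conclusion of [14] holds with the same constant after a multiple of $(\mathcal P(a)-\mathcal P(b))^2$ is added to the left side of (1), and a lower bound shows that this term is the right one. For example, let $\mathcal P$ be convex and bounded on bounded sets. The hinge loss has stability $\mathcal O(n^{-1})$ exactly when $\mathcal P$ is strongly convex on bounded sets. The square and logistic losses have it exactly when $(1+\mathcal P)^2$ is.

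Section 2 fixes the setting. Section 3 proves the characterization and the rates. Section 4 gives examples, which show that the three conditions are distinct. Section 5 records the statistical consequences, and Section 6 discusses what remains open.

## 2 Problem Setting

We work in the framework of [14], with the Lipschitz assumption localized so that the square loss is included.

### 2.1 Function Spaces and Losses

Let $\Gamma$ be a countable set, and write $\|\cdot\|$ for the norm of $\ell_2=\ell_2(\Gamma)$ and $(e_\gamma)$ for its standard basis. Predictions lie in a real separable Hilbert space $\mathcal Y$ with norm $|\cdot|$. A *dictionary* on an input space $\mathcal X$ is a family of functions $\varphi_\gamma\colon\mathcal X\to\mathcal Y$ with $\sum_\gamma|\varphi_\gamma(x)|^2\le\kappa$ for all $x$. The function $f_\alpha=\sum_\gamma\alpha_\gamma\varphi_\gamma$ then satisfies

$$|f_\alpha(x)|\le\sqrt\kappa\,\|\alpha\|. \tag{2}$$

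The *universal dictionary* $\mathcal U_\kappa$ has as inputs all operators $x\colon\ell_2\to\mathcal Y$ of Hilbert–Schmidt norm at most $\sqrt\kappa$, with $f_\alpha(x)=x\alpha$. For $\mathcal Y=\mathbb R$, this is linear prediction on a ball.

Labels $y$ range over a fixed set. The loss $V(t,y)\ge0$ is assumed to satisfy:

1. $V(\cdot,y)$ is convex for every $y$;
2. $V(0,y)\le B$ for every $y$;
3. $V(\cdot,y)$ is Lipschitz on each bounded set, uniformly in $y$;
4. $V(t,y)<V(0,y)$ for some $t$ and $y$.

The last assumption only excludes losses for which predicting $0$ is always optimal. We write $\mathcal E_{\mathbf z}(\alpha)=\frac1n\sum_iV(f_\alpha(x_i),y_i)$ for the empirical risk and $\mathcal E(\alpha)$ for the expected risk.

### 2.2 Stability and Generalization

For an algorithm $\mathbf z\mapsto\alpha_{\mathbf z}$, let

$$\beta_n=\sup\big|V(f_{\alpha_{\mathbf z}}(x),y)-V(f_{\alpha_{\mathbf z'}}(x),y)\big|,$$

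where the supremum is over all $(x,y)$ and all *neighboring* datasets $\mathbf z,\mathbf z'$ of size $n$, that is, datasets differing in one point. The following result of Nguyen-Cung and Nguyen [9, Corollary 1] is used only in Section 5.

**Theorem 2.1.** *Suppose that the data are i.i.d. and that the loss of the output always lies in $[0,M]$. Then for every $q\ge2$,*
$$\|\mathcal E(\alpha_{\mathbf z})-\mathcal E_{\mathbf z}(\alpha_{\mathbf z})\|_{L_q}\le33q\beta_n+M\sqrt{2q/n}.$$

## 3 Stability of Regularization Algorithms

We first derive two inequalities satisfied by the solutions for neighboring datasets. We then construct datasets that force instability, and combine the two to obtain the characterization and the rates.

### 3.1 Regularization Algorithms

Let $\mathcal P\colon\ell_2\to[0,+\infty]$ be lower semicontinuous and coercive, with $\mathcal P(0)=0$. Convexity is not assumed. We assume that $\mathcal E_{\mathbf z}+\lambda\mathcal P$ always has a minimizer, which is automatic if $\mathcal P$ is convex or $\Gamma$ is finite. A *selection* picks one minimizer $\alpha_{\mathbf z}$ for each dataset. Unless stated otherwise, our results hold for every selection.

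For a function $G$ and points $a,b$ with midpoint $m=(a+b)/2$, define the *gap*
$$\Delta_G(a,b)=G(a)+G(b)-2G(m).$$
We write $\Delta_V(t,t';y)$ for the gap of $V(\cdot,y)$.

Data with bounded features cannot push the solution into regions where $\mathcal P$ is very steep. We account for this with the classical Lipschitz envelope
$$\mathcal P_R(\alpha)=\inf_w\{\mathcal P(w)+R\|w-\alpha\|\},$$
which is the largest $R$-Lipschitz minorant of $\mathcal P$. Set
$$\Delta^R(a,b)=\mathcal P(a)+\mathcal P(b)-2\mathcal P_R(m),\qquad \delta(a,b)=|\mathcal P(a)-\mathcal P(b)|.$$
Then $\Delta^R\ge\Delta_{\mathcal P}$, and

$$\Delta^R(a,b)=(\mathcal P-\mathcal P_R)(a)+(\mathcal P-\mathcal P_R)(b)+\Delta_{\mathcal P_R}(a,b). \tag{3}$$

If $\mathcal P$ is convex, so is $\mathcal P_R$, and all three terms in (3) are nonnegative.

By coercivity, $T(R)=\max\{1,\sup_{\mathcal P(\alpha)\le R}\|\alpha\|\}$ is finite. Given $\lambda$ and $\kappa$, let $\tau=T(B/\lambda)$, let $L$ be a Lipschitz constant of the loss on $\{|t|\le\sqrt\kappa(\tau+1)\}$, and let $R_\lambda=\max\{B,L\sqrt\kappa\}/\lambda$.

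The first inequality below refines the comparison with the midpoint used in [3] and [14]. The second is a quantitative form of the familiar observation that minimizers with the same fitted values have the same penalty (see [11]).

**Lemma 3.1.** *Let $a=\alpha_{\mathbf z}$ and $b=\alpha_{\mathbf z'}$ for neighboring datasets, named so that $\mathcal P(a)\ge\mathcal P(b)$. Then $\mathcal P(a)\le B/\lambda$, and*

$$\lambda\Delta^{R_\lambda}(a,b)+\Delta_{\mathcal E_{\mathbf z}}(a,b)\le\frac{L\sqrt\kappa}{n}\|a-b\|, \tag{4}$$

$$\lambda\,\delta(a,b)\le\mathcal E_{\mathbf z}(b)-\mathcal E_{\mathbf z}(a). \tag{5}$$

*Proof.* Comparing $a$ with $0$ gives $\mathcal E_{\mathbf z}(a)+\lambda\mathcal P(a)\le B$, and comparing $a$ with $b$ gives (5). In particular $\|a\|,\|b\|\le\tau$. Write $R=R_\lambda$. For every $w$,
$$\mathcal E_{\mathbf z}(a)+\lambda\mathcal P(a)\le\mathcal E_{\mathbf z}(m)+\lambda\big(\mathcal P(w)+R\|w-m\|\big).$$
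If $\|w-m\|\le1$, this follows by comparing $a$ with $w$ and using (2). Otherwise the right side is at least $\lambda R\ge B$.

Take the infimum over $w$ and add the corresponding inequality for $b$ and $\mathbf z'$. With $G=\mathcal E_{\mathbf z}-\mathcal E_{\mathbf z'}$, the sum rearranges to
$$\lambda\Delta^R(a,b)+\Delta_{\mathcal E_{\mathbf z}}(a,b)\le G(b)-G(m).$$
Since $G$ is $(2L\sqrt\kappa/n)$-Lipschitz on the ball of radius $\tau$, this proves (4). □

By (2), we also have

$$\beta_n\le L\sqrt\kappa\,\sup\|\alpha_{\mathbf z}-\alpha_{\mathbf z'}\|. \tag{6}$$

### 3.2 Datasets That Force Instability

In this section the dictionary is $\mathcal U_\kappa$ with $\kappa\ge1$. By assumption 4 and convexity, there are a unit vector $t_0\in\mathcal Y$, a label $y_0$ and $r,\sigma>0$ such that all subgradients of $g(s)=V(st_0,y_0)$ on $(-\infty,r]$ are at most $-\sigma$. Thus

$$g(s)-g(s')\ge\sigma(s'-s)\qquad\text{for }s\le s'\le r. \tag{7}$$

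For $\|v\|\le1$, let $z(v)$ be the data point with input $\alpha\mapsto\langle v,\alpha\rangle t_0$ and label $y_0$. Its loss at $\alpha$ is $g(\langle v,\alpha\rangle)$.

Our first lemma is a finite-sample counterpart of the principle that well-posedness under all linear perturbations forces convexity [13, 10].

**Lemma 3.2.** *If $\mathcal P$ is not convex, there is $\epsilon>0$ such that $\beta_n\ge\lambda\epsilon/2$ for all sufficiently small $\lambda$ and all $n$.*

*Proof.* Suppose that $\mathcal P$ were midpoint convex on every segment that does not have $0$ as an interior point. By lower semicontinuity it would be convex on these segments. Since $0$ minimizes $\mathcal P$, it would then be convex on lines through $0$ as well. Hence there are $a,b$, with $0$ outside the open segment between them, and $\epsilon>0$ such that
$$p:=\tfrac12(\mathcal P(a)+\mathcal P(b))+2\epsilon<\mathcal P(m).$$
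Choose $d>0$ such that $\mathcal P(\alpha)\ge p$ whenever $\|\alpha-m\|\le d$.

The set $W=\{v:\|v\|\le1,\ \langle v,a\rangle\langle v,b\rangle\ge0\}$ is symmetric. It has nonempty interior, because either an endpoint is $0$ or the segment can be strictly separated from $0$. So there is $c>0$ such that every $w$ admits $v\in W$ with $\langle v,w\rangle\ge c\|w\|$. Put $\rho=\lambda p/(\sigma cd)$, with $\lambda$ small enough that $\rho\le1$ and $\rho\|m\|\le r$, and let
$$l_v(\alpha)=g(\rho\langle v,\alpha\rangle)-g(\rho\langle v,m\rangle).$$
By (7), $\sup_{v\in W}l_v(\alpha)\ge\sigma\rho c\|\alpha-m\|$. Treating the cases $\|\alpha-m\|\le d$ and $\|\alpha-m\|>d$ separately gives

$$\lambda\mathcal P(\alpha)+\sup_{v\in W}l_v(\alpha)\ge\lambda p\qquad\text{for all }\alpha. \tag{8}$$

For $\mathbf v\in W^n$, define $\Phi(\mathbf v)=\min_\alpha\{\lambda\mathcal P(\alpha)+\frac1n\sum_il_{v_i}(\alpha)\}$. The minimum is attained at the output for the dataset $(z(\rho v_i))_i$. For $v\in W$, the numbers $\rho\langle v,a\rangle$ and $\rho\langle v,b\rangle$ lie on the same side of $0$. Since $g$ has one-sided derivatives at $0$, it follows that $l_v(a)+l_v(b)=o(\rho)$ uniformly over $W$. Averaging the objective over $a$ and $b$ therefore gives, for all small $\lambda$, independently of $n$ and $\mathbf v$,
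$$\Phi(\mathbf v)\le\lambda(p-\epsilon).$$

Fix $\epsilon'>0$ and choose $\mathbf v$ with $\Phi(\mathbf v)\ge\sup\Phi-\epsilon'/n$. Let $\alpha$ be its output, and let $\alpha'$ be the output after $v_j$ is replaced by some $v\in W$. Then
$$\sup\Phi\ge\Phi(\mathbf v)+\frac{l_v(\alpha')-l_{v_j}(\alpha')}n\ge\Phi(\mathbf v)+\frac{l_v(\alpha)-l_{v_j}(\alpha)-2\beta_n}n.$$
Thus $l_v(\alpha)\le l_{v_j}(\alpha)+2\beta_n+\epsilon'$. Average over $j$, take the supremum over $v$, and add $\lambda\mathcal P(\alpha)$. By (8),
$$\lambda p\le\Phi(\mathbf v)+2\beta_n+\epsilon'\le\lambda(p-\epsilon)+2\beta_n+\epsilon'.$$
Letting $\epsilon'\to0$ finishes the proof. □

For the rest of this section, fix $R>0$ and put $T=T(R)$ and $\rho=\min\{1,r/T\}$. The next lemma shows that if $n-1$ data points leave two distant solutions nearly tied, the last point can move the output.

**Lemma 3.3.** *Given $n-1$ data points, let $E(\alpha)=\frac1n\sum_{i<n}V(x_i\alpha,y_i)$ and $F=E+\lambda\mathcal P$. Let $\|a\|,\|b\|\le T$ and $D=\|a-b\|>0$. If*
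$$F(a)+F(b)-2\inf F\le\frac{\sigma\rho D}{2n},$$
*then $\beta_n\ge\sigma\rho D/2$.*

*Proof.* Let $e=(a-b)/D$. Let $\alpha_\pm$ be the outputs when the last point is $z(\pm\rho e)$, and put $s_\pm=\langle e,\alpha_\pm\rangle$. Comparing $\alpha_+$ with $a$ and $\alpha_-$ with $b$, and using (7), we get
$$\sigma\rho(\langle e,a\rangle-s_+)\le n(F(a)-\inf F),\qquad\sigma\rho(s_--\langle e,b\rangle)\le n(F(b)-\inf F).$$
Each inequality is trivial when its left side is negative. Adding them gives $s_+-s_-\ge D/2$, and the second gives $s_-\le\langle e,b\rangle+D/2\le T-D/2$.

If $s_+\le T$, apply (7) at the test point $z(\rho e)$. Otherwise use the test point $z(\rho Te/s_+)$. There the two arguments of $g$ are $\rho T$ and $\rho Ts_-/s_+\le\rho(T-D/2)$, so (7) applies again. □

To produce such ties, we use data points that cancel a prescribed linear functional to first order.

**Lemma 3.4.** *Let $\|m\|\le T$, $w\in[\frac12,1]$ and $2\lambda\|v\|\le\sigma\rho$. There is $s\in[0,2\lambda/\sigma]$ such that $m$ minimizes $\alpha\mapsto wg(\langle sv,\alpha\rangle)+\lambda\langle v,\alpha\rangle$. Moreover, $\|sv\|\le\rho$.*

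*Proof.* On $[0,2\lambda/\sigma]$ we have $\|sv\|\le\rho$, so $|s\langle v,m\rangle|\le r$. The map $s\mapsto-ws\,\partial g(s\langle v,m\rangle)$ has compact graph, and its values are nonempty intervals. It equals $\{0\}$ at $s=0$, and its values at $s=2\lambda/\sigma$ are at least $\lambda$. By connectedness, its value at some $s$ contains $\lambda$. This is the first-order optimality condition at $m$. □

We record three further facts for convex $\mathcal P$. Let $\mathcal P(a),\mathcal P(b)\le R$ and choose $u\in\partial\mathcal P_R(m)$. Then $\|u\|\le R$, and $\mathcal P$ lies above the affine function $\mathcal P_R(m)+\langle u,\cdot-m\rangle$.

First, the excesses of $\mathcal P$ over this function at $a$ and $b$ are nonnegative and sum to $\Delta^R(a,b)$. Taking their difference gives

$$|\mathcal P(a)-\mathcal P(b)-\langle u,a-b\rangle|\le\Delta^R(a,b). \tag{9}$$

Second, if $E$ is any function such that $m$ minimizes $E+\lambda\langle u,\cdot\rangle$, then $F=E+\lambda\mathcal P$ satisfies $\inf F\ge E(m)+\lambda\mathcal P_R(m)$. Hence

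$$F(a)+F(b)-2\inf F\le\lambda\Delta^R(a,b)+\Delta_E(a,b). \tag{10}$$

Third, shortening the segment $[a,b]$ about its midpoint does not increase $\Delta^R$, nor the gap of any convex function.

### 3.3 Stability Induced by the Loss and the Penalty

A *flat sequence of $V$* is a sequence $(t_k,t'_k,y_k)$ with $t_k,t'_k$ bounded and $\Delta_V(t_k,t'_k;y_k)\to0$. We say that $V$ has

- **type I** if $V(t_k,y_k)-V(t'_k,y_k)\to0$ along every flat sequence;
- **type III** if some flat sequence has $t'_k=\theta t_k$ for a fixed $\theta\in[0,1)$ and $\liminf_k\,[V(\theta t_k,y_k)-V(t_k,y_k)]>0$;
- **type II** otherwise.

Every loss has exactly one type. If $\mathcal Y$ is finite-dimensional, the label set is compact and $V$ is continuous, passing to limits gives the description by affine pieces in Section 1.

A *flat sequence of $\mathcal P$* is a sequence $(a_k,b_k)$ such that, for some $R$, we have $\mathcal P(a_k),\mathcal P(b_k)\le R$ and $\Delta^R(a_k,b_k)\to0$. Let $\|a\wedge b\|=(\|a\|^2\|b\|^2-\langle a,b\rangle^2)^{1/2}$, which vanishes exactly when $a$ and $b$ lie on a line through $0$. Consider the conditions:

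- **(I)** every flat sequence with $\delta(a_k,b_k)\to0$ has $\|a_k-b_k\|\to0$;
- **(II)** condition (I) holds, and every flat sequence has $\|a_k\wedge b_k\|\to0$;
- **(III)** every flat sequence has $\|a_k-b_k\|\to0$.

Clearly (III) implies (II), which implies (I). We can now state the main theorem.

**Theorem 3.5.** *Let $V$ have type $J\in\{\mathrm I,\mathrm{II},\mathrm{III}\}$. The following are equivalent.*

*(a) $\beta_n\to0$ for every dictionary, every $\lambda>0$ and every selection.*

*(b) For every $\lambda>0$ and $\kappa\ge1$, some selection has $\liminf_n\beta_n=0$ on $\mathcal U_\kappa$.*

*(c) $\mathcal P$ is convex and satisfies condition $(J)$.*

*Proof.* It is immediate that (a) implies (b).

**(c) implies (a).** Suppose that $\beta_n\not\to0$. By (6), there are neighboring datasets of sizes $n_k\to\infty$ whose outputs satisfy $\inf_k\|a_k-b_k\|>0$. Name them so that $\mathcal P(a_k)\ge\mathcal P(b_k)$. Let $\mathcal E_k$ be the empirical risk that produces $a_k$, and put $\delta_k=\delta(a_k,b_k)$ and $R=R_\lambda$.

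Both terms on the left of (4) are nonnegative. Therefore $(a_k,b_k)$ is a flat sequence and $\Delta_{\mathcal E_k}(a_k,b_k)\to0$. This contradicts (III), which settles type III. In the other two cases, condition (I) applied to subsequences gives $\liminf\delta_k>0$, and (5) gives

$$\liminf_k\,[\mathcal E_k(b_k)-\mathcal E_k(a_k)]>0. \tag{11}$$

Suppose that $V$ has type I. For every $\epsilon>0$ there is $A$ such that, for all $y$ and $|t|,|t'|\le\sqrt\kappa\tau$,
$$|V(t,y)-V(t',y)|\le\epsilon+A\,\Delta_V(t,t';y).$$
Indeed, the left side is bounded, so counterexamples for $A=1,2,\dots$ would form a flat sequence violating the definition of type I. Averaging over the data gives $\mathcal E_k(b_k)-\mathcal E_k(a_k)\le\epsilon+o(1)$, which contradicts (11).

Suppose that $V$ has type II. By (3), $\mathcal P-\mathcal P_R$ tends to $0$ at $a_k$ and at $b_k$, and $\Delta_{\mathcal P_R}(a_k,b_k)\to0$. In particular,
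$$R\|a_k\|\ge\mathcal P_R(a_k)\ge\delta_k-o(1),$$
so $\|a_k\|$ stays away from $0$. By (II), along a subsequence, $\|b_k-\theta a_k\|\to0$ for some $\theta\in\mathbb R$.

Along a further subsequence, the equi-Lipschitz functions $s\mapsto\mathcal P_R(sa_k)$ converge to a convex function $\phi\ge0$ with $\phi(0)=0$. The function $\phi$ is affine between $\theta$ and $1$, and $\phi(1)>\phi(\theta)$. Since $\phi$ is nondecreasing on $[0,\infty)$, we have $\theta<1$. Since a nonconstant affine function has no interior minimum, we have $\theta\ge0$.

As $V$ is not of type III, the argument used for type I shows that for every $\epsilon>0$ there is $A$ with
$$V(\theta t,y)-V(t,y)\le\epsilon+A\,\Delta_V(t,\theta t;y)\qquad\text{for all }y\text{ and }|t|\le\sqrt\kappa\tau.$$
Average over the data with $t=f_{a_k}(x_i)$, and replace $\theta a_k$ by $b_k$ at a cost of $o(1)$. This again contradicts (11).

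**(b) implies (c).** By Lemma 3.2, $\mathcal P$ is convex. Suppose that $(J)$ fails. Then one of the three cases below occurs.

In each case, after passing to a subsequence, we have a flat sequence $(a_k,b_k)$ at some level $R$ with $\inf_k\|a_k-b_k\|>0$. Write $a_k=m_k+d_k$ and $b_k=m_k-d_k$, and choose $u_k\in\partial\mathcal P_R(m_k)$. We will fix $\lambda$, $\kappa$ and $\zeta\in(0,1]$. For each large $n$ we will then construct $n-1$ data points, depending on $k$, whose function $F_k=E_k+\lambda\mathcal P$ satisfies

$$F_k(m_k+\zeta d_k)+F_k(m_k-\zeta d_k)-2\inf F_k\to0\qquad(k\to\infty,\ n\text{ fixed}). \tag{12}$$

Lemma 3.3 then gives $\beta_n\ge\sigma\rho\zeta\inf_k\|d_k\|$ for all large $n$ and every selection, contrary to (b).

*Case 1: condition (I) fails.* Here $\delta(a_k,b_k)\to0$, so $\langle u_k,d_k\rangle\to0$ by (9). Take $\kappa=\zeta=1$ and $\lambda\le\sigma\rho/(2R)$. Use $n-1$ copies of $z(s_ku_k)$, where $s_k$ comes from Lemma 3.4 with $v=u_k$ and $w=(n-1)/n$. Since $g$ is Lipschitz on $[-r,r]$, we have $\Delta_{E_k}(a_k,b_k)\to0$. Now (10) gives (12).

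*Case 2: $V$ is not of type I, and $\inf_k\|a_k\wedge b_k\|>0$.* We use an affine piece of the loss to remove the slope of $\mathcal P$ along $d_k$.

Take a flat sequence $(\bar t_k+h_k,\bar t_k-h_k,y_k)$ of $V$ along which the difference of the two losses stays away from $0$. Let $q_k$ be a subgradient of $V(\cdot,y_k)$ at $\bar t_k$. The $q_k$ are bounded. The argument for (9), applied to $V(\cdot,y_k)$, shows that $\inf_k|\langle q_k,h_k\rangle|>0$ after finitely many terms are discarded.

For $\nu\in[1,2]$, let $x_k$ be the operator that vanishes on $\{m_k,d_k\}^\perp$ and satisfies
$$x_km_k=\bar t_k,\qquad x_kd_k=c_kh_k,\qquad\text{where }c_k=-\frac{\langle u_k,d_k\rangle}{\nu\langle q_k,h_k\rangle}.$$
Then $v_k=u_k+\nu x_k^*q_k$ is orthogonal to $d_k$. The vectors $m_k,d_k$ are bounded, and their Gram determinant $\|a_k\wedge b_k\|^2/4$ is bounded away from $0$. Hence $c_k$, the Hilbert–Schmidt norm of $x_k$, and $v_k$ are bounded uniformly in $k$ and $\nu$. We can therefore fix $\kappa\ge1$ so that every $x_k$ is an input of $\mathcal U_\kappa$, fix $\zeta$ with $\zeta|c_k|\le1$, and fix $\lambda\le1/8$ with $2\lambda\|v_k\|\le\sigma\rho$.

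For $n\ge1/\lambda$, let $n_1=\lceil\lambda n\rceil$, $\nu=n_1/(\lambda n)\in[1,2]$ and $w=(n-1-n_1)/n\ge1/2$. Use $n_1$ copies of $(x_k,y_k)$ and $n-1-n_1$ copies of $z(s_kv_k)$, with $s_k$ from Lemma 3.4. Then
$$E_k(\alpha)+\lambda\langle u_k,\alpha\rangle=\lambda\nu\big[V(x_k\alpha,y_k)-\langle q_k,x_k\alpha\rangle\big]+\big[wg(\langle s_kv_k,\alpha\rangle)+\lambda\langle v_k,\alpha\rangle\big],$$
and $m_k$ minimizes both brackets. On the segment with endpoints $m_k\pm\zeta d_k$, the second bracket is constant. The gap of the first bracket is at most $\Delta_V(\bar t_k+h_k,\bar t_k-h_k;y_k)$, which tends to $0$. So (10) gives (12).

*Case 3: $V$ has type III, (I) holds and (III) fails.* Now $\liminf\delta(a_k,b_k)>0$. Since $\mathcal P_R(0)=0$,
$$p_k:=\langle u_k,m_k\rangle\ge\mathcal P_R(m_k)\ge\tfrac12\big(\delta(a_k,b_k)-\Delta^R(a_k,b_k)\big),$$
so we may assume that $p_k\to p>0$.

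Take $\theta,t_k,y_k$ from the definition of type III. Along a subsequence, the functions $\psi_k(s)=V(st_k,y_k)$ converge locally uniformly to a convex function $\psi$ that is affine on $[\theta,1]$ with slope $-c<0$. Let $s_0=(1+\theta)/2$. Fix $\lambda\le cs_0/(2p)$, fix $\kappa\ge1$ with $\sqrt\kappa\ge(s_0R/p)\sup_k|t_k|$, and fix $\zeta$ with $\zeta s_0RT/p\le(1-\theta)/4$.

For $n\ge2$, put $n_1=\lceil\lambda np/(cs_0)\rceil\le n-1$ and $s=\lambda n/(cn_1)$. Then $s\le s_0/p$, and $s\to s_0/p$ as $n\to\infty$. Use $n_1$ copies of the point with input $\alpha\mapsto s\langle u_k,\alpha\rangle t_k$ and label $y_k$, and fill the remaining places with $z(0)$. Up to an additive constant,
$$E_k(\alpha)=\frac{n_1}n\psi_k(s\langle u_k,\alpha\rangle).$$

Let $\tilde E_k$ be the same function with $\psi$ in place of $\psi_k$. For large $n$ and $k$ we have $|sp_k-s_0|\le(1-\theta)/4$. Then $\tilde E_k$ is affine between $m_k\pm\zeta d_k$ and has gradient $-\lambda u_k$ at $m_k$. By (10), the function $\tilde E_k+\lambda\mathcal P$ satisfies (12). Finally, $E_k-\tilde E_k\to0$ uniformly on bounded sets, and the infimum of $F_k$ may be taken over the bounded set $\{\mathcal P\le B/\lambda\}$. Hence $\inf F_k\ge\inf(\tilde E_k+\lambda\mathcal P)-o(1)$, and $F_k$ satisfies (12) as well. □

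The conditions take a familiar form when $\mathcal P$ is convex and bounded on bounded sets. In that case $\mathcal P_R=\mathcal P$ on any given ball once $R$ is large, so $\Delta^R$ can be replaced by $\Delta_{\mathcal P}$. Condition (III) becomes uniform convexity of $\mathcal P$ on bounded sets. Moreover, for $c\ge0$,

$$\Delta_{(c+\mathcal P)^2}(a,b)=\tfrac12\delta(a,b)^2+\Big(2c+\frac{\mathcal P(a)+\mathcal P(b)}2+\mathcal P(m)\Big)\Delta_{\mathcal P}(a,b). \tag{13}$$

So condition (I) becomes uniform convexity of $(c+\mathcal P)^2$ on bounded sets, for any $c>0$.

### 3.4 Rates of Stability

Let $\eta\ge0$ be such that

$$\Delta_V(t,t';y)\ge\eta\,\big(V(t,y)-V(t',y)\big)^2\qquad\text{for all }y\text{ and }|t|,|t'|\le\sqrt\kappa\tau. \tag{14}$$

The value $\eta=0$ is always allowed, and $\eta>0$ is a midpoint form of exp-concavity. Define the modulus
$$\omega_R(\epsilon,\mu)=\sup\big\{\|a-b\|:\ \mathcal P(a),\mathcal P(b)\le R,\ \ \Delta^R(a,b)+\mu\,\delta(a,b)^2\le\epsilon\|a-b\|\big\}.$$
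It bounds stability from both sides.

**Theorem 3.6.** *(a) For every dictionary and every $\lambda>0$,*
$$\beta_n\le L\sqrt\kappa\ \omega_{R_\lambda}\Big(\frac{L\sqrt\kappa}{n\lambda},\ \eta\lambda\Big).$$
*Moreover, suppose that for some $C>0$ and $\xi>1$ the outputs for neighboring datasets satisfy*

$$\Delta^{R_\lambda}(a,b)+\eta\lambda\,\delta(a,b)^2\ge C\|a-b\|^\xi. \tag{15}$$

*Then $\beta_n\le\big(L^\xi\kappa^{\xi/2}/(n\lambda C)\big)^{1/(\xi-1)}$.*

*(b) Let $\mathcal P$ be convex, and suppose that $\Delta_g(s,s')\le K(s-s')^2$ on $[-r,r]$. Let $R>0$, $\rho=\min\{1,r/T(R)\}$ and $A=1+8K/\sigma$. On $\mathcal U_1$, for all $n\ge2$ and $\lambda\le\sigma\rho/(2R)$,*
$$\beta_n\ge\frac{\sigma\rho}2\ \omega_R\Big(\frac{\sigma\rho}{2An\lambda},\ \frac{8K}{\sigma^2}\lambda\Big).$$

*Proof.* (a) Name $a,b$ as in Lemma 3.1. By (14), Jensen's inequality and (5),
$$\Delta_{\mathcal E_{\mathbf z}}(a,b)\ge\eta\big(\mathcal E_{\mathbf z}(b)-\mathcal E_{\mathbf z}(a)\big)^2\ge\eta\lambda^2\delta(a,b)^2.$$
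By (4), the left side of (15) is therefore at most $L\sqrt\kappa\|a-b\|/(n\lambda)$. Both claims follow from (6).

(b) Let $a\ne b$ be a pair in the supremum defining the modulus, and let $u\in\partial\mathcal P_R(m)$. Use $n-1$ copies of $z(su)$, with $s$ from Lemma 3.4. By (9) and $0\le\Delta^R\le2R$,
$$\Delta_E(a,b)\le K\Big(\frac{2\lambda}\sigma\Big)^2(\delta+\Delta^R)^2\le\frac{4K\lambda^2}{\sigma^2}\big(2\delta^2+4R\Delta^R\big).$$
Since $\lambda R\le\sigma/2$, the right side of (10) is at most
$$\lambda A\Big(\Delta^R+\frac{8K\lambda}{\sigma^2}\delta^2\Big)\le\frac{\sigma\rho\|a-b\|}{2n}.$$
Lemma 3.3 completes the proof. □

Since (1) implies (15), part (a) contains Theorem 3.5 of [14], with the same constant. For this part, the normalization $\mathcal P(0)=0$ can be dropped by replacing $B$ with $B+\lambda\mathcal P(0)$.

Call $V$ *locally affine* if $g$ and $r$ can be chosen with $K=0$. Call it *curved* if they can be chosen with $K<\infty$ and, on every ball, (14) holds with some $\eta>0$. Such losses have types III and I, respectively.

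**Corollary 3.7.** *Let $V$ be locally affine or curved, and put $\chi=0$ or $\chi=1$, respectively. Let $\xi>1$. Then $\beta_n=\mathcal O(n^{-1/(\xi-1)})$ for every dictionary and every $\lambda$ if and only if $\mathcal P$ is convex and for every $R$ there is $C_R>0$ such that*

$$\Delta^R(a,b)+\chi\,\delta(a,b)^2\ge C_R\|a-b\|^\xi\qquad\text{whenever }\mathcal P(a),\mathcal P(b)\le R. \tag{16}$$

*Furthermore, if $\mathcal P$ is finite at some nonzero point, then $\liminf_n n\beta_n>0$ on $\mathcal U_1$ for all small $\lambda$.*

*Proof.* Sufficiency follows from Theorem 3.6(a), since $\Delta^R\ge0$.

For necessity, $\mathcal P$ is convex by Lemma 3.2. Fix $R$. Theorem 3.6(b) gives constants $c,C,\mu$, with $\mu=0$ when $K=0$, such that $\omega_R(c/n,\mu)\le Cn^{-1/(\xi-1)}$ for $n\ge2$. Given $a\ne b$ with $\mathcal P(a),\mathcal P(b)\le R$, put $D=\|a-b\|$ and $n=2+\lfloor(C/D)^{\xi-1}\rfloor$. Then $D>\omega_R(c/n,\mu)$, so $\Delta^R+\mu\delta^2>cD/n$. Since $D\le2T(R)$, the integer $n$ is at most a constant times $D^{1-\xi}$. This proves (16).

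For the last claim we may assume that $\mathcal P$ is convex, again by Lemma 3.2. Its proximal map is not identically zero, since otherwise every vector would be a subgradient at $0$ and $\mathcal P$ would be infinite elsewhere. Choose $w$ with $\operatorname{prox}(w)\ne0$, and let $R=\max\{\|w\|,\|w\|^2\}$. For $s\in[0,1]$, put
$$a(s)=\operatorname{prox}(sw),\qquad u(s)=sw-a(s)\in\partial\mathcal P(a(s)).$$
Both paths start at $0$ and are $\|w\|$-Lipschitz. Hence $\|u(s)\|\le R$ and $\mathcal P(a(s))\le\langle u(s),a(s)\rangle\le R$.

Divide $[0,1]$ into $N$ equal intervals. The endpoints of one of them give points $a,b$, with subgradients $u,v$, such that $\|a-b\|\ge\|a(1)\|/N$. The two supporting affine functions are $R$-Lipschitz, so they lie below $\mathcal P_R$. This gives $\Delta^R(a,b)\le\frac12\langle u-v,a-b\rangle$, and we also have $\delta(a,b)\le R\|a-b\|$. Since $\|a-b\|,\|u-v\|\le R/N$,
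$$\Delta^R+\mu\delta^2\le(R/2+\mu R^3)\,\|a-b\|/N.$$
Thus $\omega_R(\epsilon,\mu)\ge c'\epsilon$ for some $c'>0$ and all small $\epsilon$, and Theorem 3.6(b) applies. □

Taking $\xi=2$ and using (13) gives the statement about $\mathcal P$ and $(1+\mathcal P)^2$ made in Section 1.

## 4 Examples

We now classify some standard losses and penalties. Throughout, $|\Gamma|\ge2$.

### 4.1 Loss Functions

Let $\mathcal Y=\mathbb R$, with labels in $\{-1,1\}$ for classification and in $[-M,M]$ for regression.

The square, logistic and exponential losses are smooth, and they are strongly convex and Lipschitz on bounded sets. They are therefore curved. The squared hinge loss is curved as well, by (13) with $c=0$ and the hinge loss in place of $\mathcal P$.

The hinge, absolute value and pinball losses are locally affine. So is the Huber loss with threshold below $M$.

The smoothed hinge loss equals $\frac12-yt$ for $yt\le0$ and $\frac12(1-yt)_+^2$ for $yt\ge0$. Its only nonconstant affine piece increases away from the origin, so it has type II. The same holds for the Huber loss with threshold at least $M$.

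### 4.2 Stability of $\ell_p$-Norm Regularization, for $1<p\le2$

The penalty treated in [14] is $\|\alpha\|_{\ell_p}^p$. For the norm itself, the left side of (1) vanishes along every ray.

**Proposition 4.1.** *Let $\mathcal P(\alpha)=\|\alpha\|_{\ell_p}$ with $1<p\le2$. Then $\mathcal P$ satisfies (II) but not (III). If (14) holds with $\eta>0$, then*
$$\beta_n\le\frac{\max\{4B,1/\eta\}\,L^2\kappa}{(p-1)\,n\lambda^2}.$$

*Proof.* The inequality of Ball, Carlen and Lieb [1] states that $\Delta_{\mathcal P^2}(a,b)\ge\frac{p-1}2\|a-b\|_{\ell_p}^2$. Combine it with $\|\cdot\|\le\|\cdot\|_{\ell_p}$ and with (13) for $c=0$. For $\mathcal P(a),\mathcal P(b)\le B/\lambda$, we obtain
$$(p-1)\lambda\|a-b\|^2\le\lambda\delta^2+4B\Delta_{\mathcal P}\le\max\{4B,1/\eta\}\,(\Delta_{\mathcal P}+\eta\lambda\delta^2).$$
This gives (15) with $\xi=2$, and the bound follows. The first inequality, with $B/\lambda$ replaced by any $R$, also gives (I).

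For nonzero $a,b$, let $\hat a,\hat b$ be their normalizations in $\ell_p$. The triangle inequality gives
$$\Delta_{\mathcal P}(a,b)\ge\min\{\mathcal P(a),\mathcal P(b)\}\,\big(2-\|\hat a+\hat b\|_{\ell_p}\big).$$
Suppose that $\|a_k\wedge b_k\|$ stays away from $0$ along a flat sequence. Then so do both norms, and uniform convexity of $\ell_p$ forces $\hat a_k-\hat b_k\to0$, a contradiction. This proves (II). Finally, $\Delta^1(e_1,0)=0$, so (III) fails. □

### 4.3 Stability of the Unsquared Elastic Net

We next remove the square from the elastic-net penalty of [17].

**Proposition 4.2.** *Let $\mathcal P(\alpha)=\sum_\gamma w_\gamma|\alpha_\gamma|+\varepsilon\|\alpha\|$, with $w_\gamma\ge0$ and $\varepsilon>0$. Then $\mathcal P$ satisfies (II) but not (III). For every curved loss, $\beta_n=\mathcal O(n^{-1})$, with a constant that does not depend on $\Gamma$ or on the weights.*

*Proof.* It suffices to consider $R\ge\varepsilon$. Then $\mathcal P_R$ is positively homogeneous, $\mathcal P_R\ge\varepsilon\|\cdot\|$, and $\Delta^R\ge\varepsilon\Delta_{\|\cdot\|}$. Let $\mathcal P(a),\mathcal P(b)\le R$, with $a\ne0$ and $\|a\|\ge\|b\|$, and put $b'=\|b\|a/\|a\|$. Then
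$$\|b-b'\|^2\le(\|a\|+\|b\|)^2-\|a+b\|^2\le\frac{4R}{\varepsilon^2}\Delta^R(a,b).$$
By homogeneity and (3),
$$\varepsilon\|a-b'\|\le\mathcal P_R(a)-\mathcal P_R(b')\le\delta(a,b)+\Delta^R(a,b)+R\|b-b'\|.$$
Since $\Delta^R\le2R$, these two bounds give (16) with $\chi=1$, $\xi=2$ and $C_R$ depending only on $R$ and $\varepsilon$. This proves (I). As $\tau\le\max\{1,B/(\lambda\varepsilon)\}$, Theorem 3.6(a) gives the stated rate. Condition (II) follows from $\|a\wedge b\|\le\|a\|\,\|b-b'\|$. Condition (III) fails because $\Delta^R(e_1,0)=0$ for $R=w_1+\varepsilon$. □

The Lipschitz envelope is essential here. With $\Gamma=\mathbb N$ and unit weights, take $a_k=2e_1$ and $b_k=e_1+\frac{1+\varepsilon}k(e_2+\dots+e_{k+1})$. Then $\Delta_{\mathcal P}(a_k,b_k)\to0$ and $\delta(a_k,b_k)\to0$, while $\|a_k-b_k\|\ge1$. So Theorem 3.5 would be false with $\Delta_{\mathcal P}$ in place of $\Delta^R$.

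### 4.4 The Three Conditions Are Distinct

Let $\mathcal P_*(\alpha)=\max\{\|\alpha\|,\,2\|\alpha-e_1\|-2\}$. The function
$$(2+\mathcal P_*(\alpha))^2=\max\{(2+\|\alpha\|)^2,\ 4\|\alpha-e_1\|^2\}$$
is strongly convex, so (I) holds by (13). However, $\mathcal P_*(e_1+se_2)=2s-2$ for $s\ge3$, so (II) fails.

For the $\ell_1$ norm we have $\Delta^2(e_1,e_2)=\delta(e_1,e_2)=0$, so (I) fails. This recovers the instability found in [15], for every loss and every selection.

The table shows which pairs are stable in the sense of Theorem 3.5. Its first row is due to [14].

| Penalty | Type I | Type II | Type III |
|---|---|---|---|
| $\lVert\alpha\rVert_{\ell_p}^p$ for $1<p\le2$; elastic net | yes | yes | yes |
| $\lVert\alpha\rVert_{\ell_p}$ for $1<p\le2$; unsquared elastic net | yes | yes | no |
| $\mathcal P_*$ | yes | no | no |
| $\lVert\alpha\rVert_{\ell_1}$; any nonconvex penalty | no | no | no |

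## 5 Generalization and Consistency

The usual consequences of stability now extend to every pair allowed by Theorem 3.5. The argument follows [14, Section 5]. We take the data to be i.i.d. and the loss, dictionary and selection to be measurable.

**Corollary 5.1.** *Let $V$ have type $J$, and let $\mathcal P$ be convex and satisfy $(J)$. For every $\lambda>0$, $\mathcal E(\alpha_{\mathbf z})-\mathcal E_{\mathbf z}(\alpha_{\mathbf z})\to0$ in probability. Moreover, there is a sequence $\lambda_n\to0$ along which $\mathcal E(\alpha_{\mathbf z})$ converges in probability to $\inf\{\mathcal E(\alpha):\mathcal P(\alpha)<\infty\}$.*

*Proof.* The loss of the output is at most $B+L\sqrt\kappa\tau$, so the first claim follows from Theorems 2.1 and 3.5. For fixed $\lambda$ and $\alpha$ with $\mathcal P(\alpha)<\infty$, optimality gives $\mathcal E_{\mathbf z}(\alpha_{\mathbf z})\le\mathcal E_{\mathbf z}(\alpha)+\lambda\mathcal P(\alpha)$. By the first claim and the law of large numbers,
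$$\mathcal E(\alpha_{\mathbf z})\le\mathcal E(\alpha)+\lambda\mathcal P(\alpha)+o_{\mathbb P}(1).$$
As $\lambda\to0$, the quantity $\inf_\alpha\{\mathcal E(\alpha)+\lambda\mathcal P(\alpha)\}$ decreases to the stated infimum. A diagonal choice of $\lambda_n$ completes the proof. □

## 6 Discussion

The necessity question of [14] has an answer that depends on the loss. Convexity of the penalty is always needed. Uniform convexity, in the form (III), is needed exactly for losses of type III. For the other losses, a change in the value of the penalty must be paid for by a change in the empirical risk, and the curvature of the loss can make that change too costly. This is why unsquared norms can be as stable in $n$ as Tikhonov regularization.

Our necessary conditions concern stability for all dictionaries and all $\lambda$. A particular dictionary may be stable when they fail, and a characterization for a fixed kernel remains open. The qualitative theorem covers every loss in our setting, but the exact rates in Corollary 3.7 are proved only for curved and locally affine losses. For type II, we expect a sharp modulus to involve $\|a\wedge b\|$ as well. We have also not determined the best dependence on $\lambda$ in Propositions 4.1 and 4.2.
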